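# A Short Proof of Weak and Strong Convergence for the Split Generalized Mixed Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Ye's two convergence theorems for a solvable split generalized mixed equilibrium problem in real Hilbert spaces, under Ye's monotonicity, semicontinuity, convexity and step size assumptions. The proof works directly with the inequalities that define the iterates, and uses neither resolvents nor a fixed point theorem. The Mann scheme with coefficients $\alpha_n\in[0,1]$ converges weakly if $\sum(1-\alpha_n)=\infty$, and the shrinking projection scheme converges strongly if $\sum(1-\alpha_n)^2=\infty$. Both conditions hold for a constant coefficient in $(0,1)$, and neither can simply be omitted.

**Keywords** split generalized mixed equilibrium problem; weak convergence; strong convergence; inverse-strongly monotone mapping

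**2020 Mathematics Subject Classification** 47J25; 47J20; 47H05

## 1 Introduction and Preliminaries

Consider a nonempty closed convex set $C$ in a real Hilbert space $H_1$, together with $f:C\times C\to R$, $\varphi:C\to R$ and $B:C\to H_1$. The generalized mixed equilibrium problem asks for a point $p\in C$ with

$$f(p,y)+\varphi(y)-\varphi(p)+\langle Bp,y-p\rangle\ge 0,\quad\text{for any } y\in C. \tag{1.1}$$

We write $GMEP(f,\varphi,B)$ for the set of such points. The case $\varphi=0$, $B=0$ is the equilibrium problem of Blum and Oettli [1].

In 2012, He [8] studied two equilibrium problems linked by a bounded linear operator $A:H_1\to H_2$. In 2016, Ye [14] did the same for (1.1). If the second problem has data $g,\psi,S$ on a set $K\subset H_2$, the split generalized mixed equilibrium problem (SGMEP) asks for a point of

$$\Omega=\{p\in GMEP(f,\varphi,B): Ap\in GMEP(g,\psi,S)\}.$$

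Both of Ye's algorithms compute, from $x_n\in C$, points $u_n\in C$, $w_n\in K$ and $z_n\in C$ such that, for all $y\in C$ and $v\in K$,

$$\begin{cases}
f(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1r\langle y-u_n,u_n-x_n\rangle+\langle Bx_n,y-u_n\rangle\ge0,\\
g(w_n,v)+\psi(v)-\psi(w_n)+\frac1r\langle v-w_n,w_n-Au_n\rangle+\langle S(Au_n),v-w_n\rangle\ge0,\\
z_n=P_C(u_n+\mu A^*(w_n-Au_n)).
\end{cases}\tag{1.2}$$

Here $P_C$ is the metric projection and $A^*$ is the adjoint of $A$. The weakly convergent algorithm [14, Theorem 3.1] continues with

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n. \tag{1.3}$$

The strongly convergent one [14, Theorem 3.2] fixes a point $x_0$, puts $C_1=C$, and continues with

$$\begin{cases}
y_n=\alpha_nu_n+(1-\alpha_n)z_n,\\
C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|u_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=P_{C_{n+1}}(x_0).
\end{cases}\tag{1.4}$$

In [14] the coefficients $\alpha_n\in(0,1)$ are described as constants. They cannot be allowed to form an arbitrary sequence.

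**Example 1.1** Take $H_1=H_2=C=K=R$, $f=g=0$, $\varphi=\psi=0$, $B=0$, $A=S=I$, $r=1$, $\mu=\frac12$ and $x_0=x_1=1$. These data satisfy the hypotheses of [14], and $\Omega=\{0\}$. We have $u_n=x_n$, $w_n=0$ and $z_n=x_n/2$. Schemes (1.3) and (1.4) become, respectively,

$$x_{n+1}=\Big(1-\frac{1-\alpha_n}{2}\Big)x_n,\qquad x_{n+1}=\Big(1-\frac{1-\alpha_n}{4}\Big)x_n.$$

If $\sum(1-\alpha_n)<\infty$, both sequences have a positive limit, which is not in $\Omega$.

Under the standing assumptions of Section 2, we prove weak convergence of (1.3) when $\sum(1-\alpha_n)=\infty$, which is sharp by the example. We prove strong convergence of (1.4) when $\sum(1-\alpha_n)^2=\infty$, a condition that we do not claim to be sharp. Both conditions cover constant coefficients. More generally they cover $\limsup\alpha_n<1$, which is used implicitly in [14, (3.13) and (3.27)].

The shortest earlier method known to us is that of Moudafi [9] for split monotone inclusions; see also [3, Section 3]. To apply it to (1.3), one first invokes the existence and firm nonexpansiveness of equilibrium resolvents [1, 5]. One then shows that $x_n\mapsto z_n$ is a composition of averaged operators, applies the composition theorem [6, 10], and identifies the fixed points of the composition with $\Omega$. The Krasnosel'skii–Mann theorem, which rests on the demiclosedness principle, finishes the argument.

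The proof below constructs no operator. Adding two copies of a defining inequality gives, in one line, the estimate otherwise obtained from the resolvent and composition theorems. Passing to the limit in the same inequality identifies the weak cluster points, which replaces both the description of the fixed point set and the demiclosedness principle. These two observations serve both algorithms. The remaining arguments are classical; they are written out in full and credited in Remark 3.1.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the following textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous. The projection satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. Adding two such inequalities shows that $P_C$ is nonexpansive, and expanding the square gives

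$$\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2,\quad\text{for any } y\in C. \tag{2.1}$$

For $\gamma>0$, a mapping $B$ is *$\gamma$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ throughout its domain. Such a mapping is Lipschitz continuous. The conditions on a bifunction are labelled as in [14]:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) every function $f(\cdot,y)$ is weakly upper semicontinuous;

(A4) every function $f(x,\cdot)$ is convex and lower semicontinuous.

If $\varphi$ is convex and lower semicontinuous, each condition passes from $f$ to

$$F(x,y)=f(x,y)+\varphi(y)-\varphi(x).$$

Suppose that $B$ is defined on a set $E\supset C$, and fix $r>0$. Call $(x,u)\in E\times C$ a *step* for $(f,\varphi,B)$ if

$$rF(u,y)\ge\langle u-x+rBx,\,u-y\rangle,\quad\text{for any } y\in C. \tag{2.2}$$

The inequalities in (1.2) say that $(x_n,u_n)$ is a step for $(f,\varphi,B)$ and $(Au_n,w_n)$ is a step for $(g,\psi,S)$. Also, $p$ solves (1.1) exactly when $(p,p)$ is a step.

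**Lemma 2.1** *Let $C$ be a nonempty closed convex set in a real Hilbert space. Suppose that $f$ satisfies* (A1)–(A3), *$\varphi$ is convex and lower semicontinuous, and $B$ is $\gamma$-inverse-strongly monotone on $E\supset C$.*

(1) *If $(x,u)$ and $(x',u')$ are steps, $h=x-x'$ and $e=h-(u-u')$, then*

$$\langle e,h\rangle\ge\Big(1-\frac r{4\gamma}\Big)\|e\|^2.$$

(2) *If $(x_n,u_n)$ are steps, $x_n\rightharpoonup p$ and $x_n-u_n\to0$, then $p\in GMEP(f,\varphi,B)$.*

**Proof** (1) Put $b=Bx-Bx'$. Test the first step with $y=u'$ and the second with $y=u$, and add. By (A2), $\langle rb-e,h-e\rangle\le0$. Hence

$$\langle e,h\rangle-\|e\|^2\ge r\langle b,h-e\rangle\ge r\big(\gamma\|b\|^2-\|b\|\|e\|\big)\ge-\frac r{4\gamma}\|e\|^2.$$

(2) We have $u_n\rightharpoonup p$, so $p\in C$. Since $\{u_n\}$ and $\{Bx_n\}$ are bounded, (2.2) and (A3) give

$$F(p,y)\ge\limsup_{n\to\infty}\langle Bx_n,x_n-y\rangle,\quad\text{for any } y\in C. \tag{2.3}$$

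Taking $y=p$, and using (A1) and $\langle Bp,x_n-p\rangle\to0$, we get

$$\limsup_{n\to\infty}\gamma\|Bx_n-Bp\|^2\le\limsup_{n\to\infty}\langle Bx_n-Bp,x_n-p\rangle\le0.$$

So $Bx_n\to Bp$, and (2.3) becomes $F(p,y)\ge\langle Bp,p-y\rangle$, which is (1.1). ∎

**Standing assumptions** The sets $C\subset H_1$ and $K\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. The bifunctions $f$ on $C$ and $g$ on $K$ satisfy (A1)–(A3). The functions $\varphi:C\to R$ and $\psi:K\to R$ are convex and lower semicontinuous. The mappings $B:C\to H_1$ and $S:D\to H_2$, where $K\subset D\subset H_2$, are $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Finally,

$$\Omega\ne\emptyset,\qquad 0<r<a:=\min\{2\alpha,2\beta\},\qquad \mu>0,\qquad \mu\|A\|^2\le1.$$

We put $\delta=1-r/a>0$.

The expression $S(Au_n)$ requires $Au_n\in D$, and we regard this as part of (1.2). It is automatic if $A(C)\subset D$. The setting of [14] is $D=K$, where the same requirement is implicit.

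Call $(x,u,w,z)$ a *round* if it satisfies (1.2) in place of $(x_n,u_n,w_n,z_n)$. Every $q\in\Omega$ gives a round $(q,q,Aq,q)$.

**Lemma 2.2** *Under the standing assumptions, the following hold.*

(1) *The differences $\Delta x,\Delta u,\Delta w,\Delta z$ between two rounds satisfy*

$$\|\Delta z\|^2+\delta\mu\|A\Delta u-\Delta w\|^2\le\|\Delta u\|^2\le\|\Delta x\|^2-\delta\|\Delta x-\Delta u\|^2. \tag{2.4}$$

(2) *For every round and every $q\in\Omega$,*

$$\frac\delta2\|x-z\|^2\le\delta\big(\|x-u\|^2+\mu\|Au-w\|^2\big)\le\|x-q\|^2-\|z-q\|^2. \tag{2.5}$$

(3) *If a sequence of rounds has $\{x_n\}$ bounded and $x_n-z_n\to0$, then $x_n-u_n\to0$, $Au_n-w_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

**Proof** (1) Put $e=\Delta x-\Delta u$ and $d=A\Delta u-\Delta w$. Applied to the two problems, Lemma 2.1(1) gives $2\langle e,\Delta x\rangle\ge(1+\delta)\|e\|^2$ and $2\langle d,A\Delta u\rangle\ge(1+\delta)\|d\|^2$. Therefore

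$$\begin{aligned}
\|\Delta u\|^2&=\|\Delta x\|^2-2\langle e,\Delta x\rangle+\|e\|^2\le\|\Delta x\|^2-\delta\|e\|^2,\\
\|\Delta z\|^2&\le\|\Delta u-\mu A^*d\|^2\le\|\Delta u\|^2-2\mu\langle d,A\Delta u\rangle+\mu\|d\|^2\le\|\Delta u\|^2-\delta\mu\|d\|^2.
\end{aligned}$$

(2) Since $u=P_Cu$, we have $\|u-z\|^2\le\mu\|Au-w\|^2$, which gives the first inequality. The second is (2.4) with $(q,q,Aq,q)$ as the other round.

(3) The right side of (2.5) is at most $2\|x_n-q\|\|x_n-z_n\|\to0$, so the middle term tends to zero. If $x_{n_j}\rightharpoonup p$, then $Au_{n_j}\rightharpoonup Ap$. Apply Lemma 2.1(2) to the steps $(x_{n_j},u_{n_j})$ and $(Au_{n_j},w_{n_j})$. ∎

The convergence proofs need nothing more. The next lemma is a known result, proved by the method of [1], and is included only to show that the iterates exist. It is the only place where (A4) is used.

**Lemma 2.3** *In the setting of Lemma* 2.1, *assume also* (A4) *and $r<2\gamma$. Then for each $x\in E$ there is exactly one step $(x,u)$.*

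**Proof** Uniqueness is Lemma 2.1(1) with $h=0$. For existence, put $c=x-rBx$ and

$$G(y,u)=rF(y,u)+\tfrac12\|u-c\|^2-\tfrac12\|y-c\|^2.$$

Then $G$ satisfies (A2) and (A4). The sets $\{u\in C:G(y,u)\le\varepsilon\}$, for $y\in C$ and $\varepsilon>0$, are closed and convex. They are bounded, since $F(y,\cdot)$ has a continuous affine minorant, and hence weakly compact.

If their intersection were empty, there would be $y_1,\dots,y_m$ and $\varepsilon>0$ such that $(\varepsilon,\dots,\varepsilon)$ lies outside the open convex set

$$\{s\in R^m:\text{ for some } u\in C,\ s_i>G(y_i,u)\text{ for all } i\}.$$

Separation would give weights $t_i\ge0$ with sum $1$ and $\sum_it_iG(y_i,u)\ge\varepsilon$ for all $u\in C$. At $u=\sum_jt_jy_j$ this yields $\varepsilon\le\sum_{i,j}t_it_jG(y_i,y_j)\le0$, a contradiction.

Thus some $u\in C$ has $G(y,u)\le0$ for all $y\in C$. For $y_t=u+t(y-u)$ with $0<t<1$, conditions (A1), (A4) and $G(y_t,u)\le0$ give

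$$0\le rF(y_t,y)+\frac{1-t}{t}\,rF(y_t,u)\le rF(y_t,y)+(1-t)\Big(\langle u-c,y-u\rangle+\frac t2\|y-u\|^2\Big).$$

Letting $t\to0$ and using (A3), we obtain (2.2). ∎

## 3 Main Results

**Theorem 3.1** (Weak convergence theorem) *Under the standing assumptions, let $x_1\in C$ and let the iterates satisfy* (1.2) *and* (1.3), *where $\alpha_n\in[0,1]$ and $\sum(1-\alpha_n)=\infty$. Then there is $p\in\Omega$ such that $x_n\rightharpoonup p$, $u_n\rightharpoonup p$ and $w_n\rightharpoonup Ap$.*

**Proof** Put $t_n=\|x_n-z_n\|$. For each $q\in\Omega$, convexity of the squared norm and (2.5) give

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\frac\delta2(1-\alpha_n)t_n^2.$$

Hence $\|x_n-q\|$ converges, $\{x_n\}$ is bounded, and $\sum(1-\alpha_n)t_n^2<\infty$. For constant $\alpha_n$ this already gives $t_n\to0$. The same conclusion holds in general because $\{t_n\}$ is nonincreasing: by (2.4),

$$t_{n+1}\le\|x_{n+1}-z_n\|+\|z_n-z_{n+1}\|\le\|x_{n+1}-z_n\|+\|x_n-x_{n+1}\|=t_n.$$

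By Lemma 2.2(3), any two weak cluster points $p,p'$ of $\{x_n\}$ lie in $\Omega$. Consequently

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Its limit equals both $2\langle p,p-p'\rangle$ and $2\langle p',p-p'\rangle$, so $p=p'$. Thus $x_n\rightharpoonup p\in\Omega$. Lemma 2.2(3) also gives $x_n-u_n\to0$ and $Au_n-w_n\to0$, so $u_n\rightharpoonup p$ and $w_n\rightharpoonup Ap$. ∎

**Theorem 3.2** (Strong convergence theorem) *Under the standing assumptions, let $x_0\in H_1$, $x_1\in C=C_1$, and let the iterates satisfy* (1.2) *and* (1.4), *where $\alpha_n\in[0,1]$ and $\sum(1-\alpha_n)^2=\infty$. Then there is $p\in\Omega$ such that $x_n\to p$, $u_n\to p$ and $w_n\to Ap$.*

**Proof** Fix $q\in\Omega$. By (2.4), $\|z_n-q\|\le\|u_n-q\|\le\|x_n-q\|$. Since $y_n$ lies between $u_n$ and $z_n$, induction gives $q\in C_n$ for all $n$. After squaring, the inequalities in (1.4) are affine in $v$. So each $C_n$ is nonempty, closed and convex, and the projections are well defined.

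For $m\ge n\ge2$, both $q$ and $x_m$ lie in $C_n$. Hence (2.1) gives

$$\|x_n-x_0\|\le\|q-x_0\|,\qquad \|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$

It follows that $\{x_n\}$ is a Cauchy sequence, with limit $p$ say, and that the numbers $s_n=\|x_{n+1}-x_n\|$ are square summable. By (2.4), $\{z_n\}$ is also a Cauchy sequence, so $\|x_n-z_n\|$ has a limit $\ell$.

Since $x_{n+1}\in C_{n+1}$, the points $x_n,u_n,y_n$ all lie within distance $s_n$ of $x_{n+1}$. Therefore

$$(1-\alpha_n)\|x_n-z_n\|\le\|x_n-u_n\|+\|u_n-y_n\|\le4s_n.$$

As $\sum(1-\alpha_n)^2=\infty$, this forces $\ell=0$. Lemma 2.2(3) now gives $p\in\Omega$, $u_n\to p$ and $w_n\to Ap$. ∎

**Corollary 3.1** *Theorems* 3.1, 3.2 *and Corollaries* 3.1–3.6 *of* [14] *hold when $\alpha_n\in(0,1)$ is constant, and more generally when $\liminf\alpha_n<1$. The coercivity and boundedness conditions* (B1), (B2) *of that paper may be omitted.*

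**Proof** Both series diverge. The remaining hypotheses of the two theorems of [14] imply the standing assumptions with $D=K$, and Lemma 2.3 solves the inequalities in (1.2) without (B1) or (B2). The six corollaries are the cases in which $B=S=0$, or $\varphi=\psi=0$, or both. When $B=S=0$, every $r>0$ is admissible, because $\alpha$ and $\beta$ may be taken arbitrarily large. ∎

**Remark 3.1** The algorithms and the convergence statements are Ye's [14], building on He [8]. What is offered here is a shorter derivation, whose ingredients have the following sources.

- For $r<2\gamma$, Lemma 2.1(1) expresses the known averagedness constant $2\gamma/(4\gamma-r)$ of the forward–backward operator. That constant follows from the composition theorem of Ogura and Yamada [10]; see [6, Proposition 2.4].
- Testing with the weak limit, as in Lemma 2.1(2), is a standard device of monotone operator theory [2]. A related use of inverse strong monotonicity appears in [12, Corollary 3.2].
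- The expansion of $\|\Delta u-\mu A^*d\|^2$ is the usual one for split problems [4, Lemma 5.2], [14, (3.10)–(3.12)]. Retaining the residual of each stage, as in (2.4), follows [6, Theorem 3.5].
- In Theorem 3.1, the monotonicity of $t_n$ is classical for Mann iterations [7], and the comparison of two cluster points goes back to Opial [11].
- The Cauchy argument in Theorem 3.2 is the standard one for the shrinking projection method of Takahashi, Takeuchi and Kubota [13], and is also used in [14].
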